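# A Sharp Accuracy Threshold for the Latent Spectrum of Incompressible Flows on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorrenson et al. (2020) proposed to read the latent standard deviations of a volume-preserving flow like a PCA spectrum, whose knee counts the informative variables. We determine how far this reading can be justified for Gaussian data in $\mathbb R^d$. We measure fit by the squared Hellinger distance $H^2$, and distortion by the bi-Lipschitz constant of the flow. Suppose that the data and latent spectra have equal products and share a noise floor after their first $n$ entries. If $H^2\le c/(nd)$, the least possible distortion is that of a linear map, up to a polynomial factor in $d$. If $d\ge20n^3$ and the tolerance on $H^2$ is between $2n/d$ and $1/4$, it is determined, again up to a polynomial factor, by the running geometric means of the spectra alone. Six additive coupling layers attain this bound. For large $d$ we locate the transition exactly in the basic example. The distortion needed to move a knee of height $K$ from position $n\ge2$ to $n+1$ drops from order $K^{n/(n+1)}$ to order $K^{1/(n+1)}$ when $dH^2$ crosses an explicit constant. The smaller distortion remains attainable with $H^2=O(1/d)$ in each of any finite number of classes.

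## 1 Introduction

Much of the appeal of PCA lies in its spectrum. One sorted list ranks the directions of a dataset, and a knee in the list says how many of them matter. With the General Incompressible-flow Network (GIN), Sorrenson et al. (2020) suggested that a nonlinear model can keep this feature if it preserves volume. They proved that, given enough classes, an exact fit separates informative variables from noise. In their experiments this separation appears as a knee in the latent standard deviations, at position 22 for EMNIST.

Their theorem leaves the scale of each variable free, so it does not cover the spectrum. Indeed, a diagonal map of determinant one changes the spectrum without changing the likelihood. Any guarantee must therefore involve the distortion of the flow. The most one could hope for is what holds for linear maps: changing an entry of the spectrum by some factor requires distortion of that size.

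We show that volume preservation gives such a guarantee for very accurate fits. We also find the accuracy at which it is lost, and what is left afterwards. Our contributions, all for Gaussian data and Hellinger error, are the following:

- If $H^2\le c/(kd)$, the $k$-th entry of the spectrum obeys the linear bound up to a factor $O(\sqrt{kd})$ (Theorem 1).
- For spectra with equal products and a long common noise floor, we determine the least distortion up to polynomial factors in $d$, both for accurate and for less accurate fits. In the second regime only running geometric means are protected (Theorem 2).
- For moving a knee, we find the threshold between the regimes with its exact constant as $d\to\infty$ (Theorem 3).
- No finite number of classes prevents spurious variables from appearing above the knee, even when all true variables are recovered (Theorem 4).

## 2 Related Work

GIN builds on the identifiability theory of Khemakhem et al. (2020). Yang et al. (2022) and Buchholz et al. (2022) study whether volume preservation helps to identify the sources. These works assume an exact fit and do not address the latent scales.

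Several methods order nonlinear latent variables by importance (Cunningham et al., 2022; Galperin & Köthe, 2026; Zhan et al., 2026). The closest is that of Chen et al. (2024), who combine a Lipschitz decoder with a penalty on the product of the latent standard deviations. They recover PCA in the linear case and prove that variables of small variance can be pruned safely. We ask which spectra are possible for given data.

Milman (2018) compares eigenvalues under exact Lipschitz transport, and Verine et al. (2021) bound the error of bi-Lipschitz flows from below. Neither uses volume preservation, which is the cause of our threshold (Appendix C.7).

Our construction borrows three ideas. Folding one box into another, under conditions on products of side lengths, is classical; see Guth (2007). Matching grid cells sorted by density is how Draxler et al. (2024) describe the best volume-preserving fit. Writing a code into spare coordinates and later erasing it comes from reversible computation (Bennett, 1973), and Koehler et al. (2021) use related encodings in coupling flows. The covering argument in Appendix B is standard. To our knowledge, the threshold and the matching distortion bounds are new.

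## 3 Theory

### 3.1 Spectra, Fit and Distortion

A *spectrum* is a vector $\sigma$ with $\sigma_1\ge\dots\ge\sigma_d>0$. Let $p_\sigma$ be the density of $\mathcal N(0,\operatorname{diag}\sigma_i^2)$, and let $\bar\sigma_k=(\sigma_1\cdots\sigma_k)^{1/k}$ be the *running geometric mean*.

An *incompressible flow* is a volume-preserving bi-Lipschitz bijection $T$ of $\mathbb R^d$, mapping data to latent variables. Its *distortion* is $\max\{\operatorname{Lip}T,\operatorname{Lip}T^{-1}\}$. The data have density $p_\sigma$ and the latent distribution is $p_\tau$. The model density is then $p_\tau\circ T$, and its error is
$$H=\big\|\sqrt{p_\sigma}-\sqrt{p_\tau\circ T}\big\|_2 .$$
Exchanging $(\sigma,\tau,T)$ with $(\tau,\sigma,T^{-1})$ leaves $H$ unchanged. The total variation distance is at most $H$. The Kullback–Leibler divergence is at least $H^2$, so our lower bounds on distortion also apply to flows with small excess log-loss.

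Let $L_\varepsilon$ be the infimum of the distortion over incompressible flows with $H^2\le\varepsilon$. We compare it with
$$L_{\rm lin}=\max_k\max\Big\{\frac{\tau_k}{\sigma_k},\frac{\sigma_k}{\tau_k}\Big\},\qquad L_{\rm geo}=\max_k\max\Big\{\frac{\bar\tau_k}{\bar\sigma_k},\frac{\bar\sigma_k}{\bar\tau_k}\Big\}.$$
If $\prod\sigma_i=\prod\tau_i$, the map $\operatorname{diag}(\tau_i/\sigma_i)$ is an exact fit with distortion $L_{\rm lin}$.

### 3.2 Rigidity via Incompressible Flow

**Theorem 1.** *Let $\sigma,\tau$ be any spectra and $1\le k\le d$. If an incompressible flow $T$ has $H\le1/(250\sqrt{kd})$, then*
$$\tau_k\le17\operatorname{Lip}(T)\Big(k\sum_{i\ge k}\sigma_i^2\Big)^{1/2}\le17\sqrt{kd}\,\operatorname{Lip}(T)\,\sigma_k .$$

The proof is in Appendix A. An accurate incompressible flow nearly preserves the log-density. Each Gaussian coordinate contributes $1/2$ to the variance of the log-density, whatever its scale, and wide coordinates contribute slowly varying terms. Hence $k$ wide latent variables create more slow variation than $k-1$ wide data variables can supply.

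### 3.3 Two Regimes of Accuracy

**Theorem 2.** *Suppose that $\sigma_i=\tau_i=1$ for $i>n$ and $\prod\sigma_i=\prod\tau_i$.*

*(i) If $\varepsilon\le1/(62500\,nd)$, then*
$$\frac{L_{\rm lin}}{17\sqrt{nd}}\le L_\varepsilon\le L_{\rm lin}.$$

*(ii) If $d\ge20n^3$ and $2n/d\le\varepsilon\le1/4$, then*
$$\frac{L_{\rm geo}}{112}\le L_\varepsilon\le d^{c}L_{\rm geo},$$
*where $c$ is an absolute constant. Six additive coupling layers attain the upper bound.*

Part (i) follows from Theorem 1, applied to $T$ and $T^{-1}$ for each $k\le n$. Part (ii) is proved in Appendices B and C. Running geometric means smooth out a knee, so the two regimes can differ greatly.

## 4 Examples

### 4.1 Model Description

An *additive coupling layer* adds to some coordinates a Lipschitz function of the others (Dinh et al., 2014). It is a GIN layer with zero scaling function. The split may be uneven and may change between layers.

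Our network cuts the wide coordinates into blocks of binary digits and reassembles the blocks into new coordinates. The factor $L_{\rm geo}$ bounds the change in scale of any block. This matches cells of equal probability but unequal volume. The noise coordinates absorb the difference in volume, at a cost of order $1/d$ in $H^2$.

### 4.2 Example 1: Moving a Knee

Fix integers $n<n'<2n$. For $K\ge1$ put $K'=K^{n/n'}$ and
$$\sigma=(\underbrace{K,\dots,K}_{n},1,\dots,1),\qquad \tau=(\underbrace{K',\dots,K'}_{n'},1,\dots,1).$$
Then $L_{\rm lin}=K^{n/n'}$ and $L_{\rm geo}=K^{1-n/n'}$. Let $W$ be the quadratic Wasserstein distance between the laws of $(\chi^2_n-n)/2$ and $(\chi^2_{n'}-n')/2$. It is positive, since their variances differ.

**Theorem 3.** *Fix $\theta>0$ with $\theta\ne W^2/2$. For every $d\ge d_0(n,n',\theta)$ and all $K\ge1$,*
$$L_{\theta/d}\asymp\begin{cases}K^{n/n'}&\text{if }\theta<W^2/2,\\ K^{1-n/n'}&\text{if }\theta>W^2/2,\end{cases}$$
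*where the implied constants do not depend on $K$.*

For $n=22$ and $n'=23$, the exponent falls from $22/23$ to $1/23$. The first case follows from Appendix A.2 and the linear map. The second follows from Appendices B and C.5.

### 4.3 Example 2: Any Number of Classes

Keep $n,n',K,K'$ as above. Let $(\nu_u)$ be a finite family of nondegenerate diagonal Gaussians on $\mathbb R^n$, with arbitrary means. In class $u$, the data are distributed as $(K\xi,\text{noise})$ and the model's latent variables as $(K'\xi,K'\zeta,\text{noise})$. Here $\xi\sim\nu_u$, while $\zeta\in\mathbb R^{n'-n}$ and the noise are independent standard Gaussians.

**Theorem 4.** *Fix $\theta>(n'-n)/4$, a dimension $d\ge d_0(n,n',\theta)$ and any such family. For every $K\ge1$ there is a network $T$ of six additive coupling layers such that, in every class,*

- *$H^2\le\theta/d$, and*
- *with probability at least $1-1/d$, $|T_i(x)/K'-x_i/K|\le1/d$ for all $i\le n$.*

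*Its distortion is at most $CK^{1-n/n'}$, with $C$ independent of $K$.*

The proof is in Appendix C.6. The model recovers the true variables and displays $n'-n$ further variables at the same scale. By Theorem 1, applied to one class, an exact fit would need distortion of order $K^{n/n'}$ to do this. The extra variables are independent of the class, so the identifiability theorem of Sorrenson et al. counts them as noise, while the spectrum counts them as informative.

### 4.4 Potential Improvements

The construction controls Hellinger distance. It does not control expected log-loss, since rare points may be mapped far into the tails. We also do not bound the size of the subnetworks, or claim that training finds these flows. Finally, for $n=22$ the construction needs more than the 784 dimensions of EMNIST, so it does not refute the count reported there.

## 5 Conclusion and Outlook

For Gaussian data with a few wide directions and many noise directions, volume preservation protects the individual entries of the spectrum up to a squared Hellinger error of order $1/d$. Beyond that, distortion controls their running geometric means, and this is optimal up to polynomial factors. The optimal distortion under a constraint on log-loss remains open, as does the behaviour at the threshold itself.

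# Supplementary Material

## A Proof of Rigidity

Put $\psi=\sqrt{p_\sigma}$ and $\psi'=\sqrt{p_\tau\circ T}$. Write $\mathbb E$ and $\mathbb E'$ for expectation under $\psi^2$ and $\psi'^2$. Define the centred energies
$$X_k=\frac12\sum_{i\le k}\Big(\frac{x_i^2}{\sigma_i^2}-1\Big),\qquad Y_k=\frac12\sum_{i\le k}\Big(\frac{T_i(x)^2}{\tau_i^2}-1\Big),\qquad E=X_d,\quad E'=Y_d .$$
Under $\mathbb E$, the variable $X_k$ is a centred gamma variable of shape $k/2$. Its variance is $k/2$ and its fourth moment is $3k^2/4+3k\le4k^2$. The same holds for $Y_k$ under $\mathbb E'$.

For Lipschitz $F$, Gaussian integration by parts gives
$$\mathbb E[F(E-X_k)]=\frac12\mathbb E\sum_{i>k}x_i\partial_iF\le\frac12\operatorname{Lip}(F)\Big(\sum_{i>k}\sigma_i^2\Big)^{1/2}.\tag{1}$$

**Lemma 1.** *Let $\Lambda=\sum_i\log(\tau_i/\sigma_i)$. For bounded $F$,*
$$\Big|\mathbb E[FE]-\mathbb E'[FE']-\Lambda\int F\psi\psi'\Big|\le H\Big(\|F(|E|+1)\psi\|_2+\|F(|E'|+1)\psi'\|_2\Big).$$

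**Proof:** The model density has no Jacobian factor, so $E-E'=2\log(\psi'/\psi)+\Lambda$. Therefore
$$E\psi^2-E'\psi'^2-\Lambda\psi\psi'=(\psi-\psi')(E\psi+E'\psi')+2\psi\psi'\log(\psi'/\psi).$$
The geometric mean is at most the logarithmic mean. Thus the last term has modulus at most $2\sqrt{\psi\psi'}\,|\psi-\psi'|\le(\psi+\psi')|\psi-\psi'|$. Multiply by $F$, integrate and apply Cauchy–Schwarz. ∎

### A.1 Proof of Theorem 1

Take $F=\min(Y_k,8k)$. Then $|F|\le8k$, $|F|\le|Y_k|$ and $\operatorname{Lip}F\le\sqrt{17k}\operatorname{Lip}(T)/\tau_k$. By independence of the latent coordinates,
$$\mathbb E'[FE']=\mathbb E'[FY_k]\ge\frac k2-\frac{\mathbb E'Y_k^4}{64k^2}\ge\frac k2-\frac1{16}.$$
Next we transfer moments to the data distribution. We have $\|F^2\psi'\|_2\le2k$ and $H\le1/(250k)$. Hence $\|F^2\psi\|_2\le2k+64k^2H\le3k$, and
$$\mathbb EF^2=\mathbb E'F^2+\int(\psi-\psi')F^2(\psi+\psi')\le\frac k2+5kH.$$
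It follows that
$$\mathbb E[FX_{k-1}]\le\frac{\mathbb EF^2+\mathbb EX_{k-1}^2}{2}\le\frac k2-\frac14+2.5\,kH.$$

Since $\int\psi\psi'=1-H^2/2$, Lemma 1 for the constant function gives $|\Lambda|\le3.5H\sqrt d$. Also $|\int F\psi\psi'|\le\sqrt{k/2}$. By Hölder's inequality, each norm in Lemma 1 is at most $\sqrt{3k}\cdot2.5\sqrt d$. So
$$|\mathbb E[FE]-\mathbb E'[FE']|\le11.2\,H\sqrt{kd}.$$
Combining these estimates yields
$$\mathbb E[F(E-X_{k-1})]\ge\frac3{16}-13.7\,H\sqrt{kd}\ge\frac18 .$$
Now apply (1) and use $4\sqrt{17}<17$. ∎

### A.2 The Lower Bound below the Threshold

Take the spectra of Section 4.2, so that $\Lambda=0$, and let $\theta<W^2/2$. Let $Y$ have the law of $(\chi^2_{n'}-n')/2$. Let $S$ be the increasing map which transports this law to that of $(\chi^2_n-n)/2$. Then $W=\|Y-S(Y)\|_2$.

The difference between two fixed quantiles of a gamma distribution increases with its shape (Saunders & Moran, 1978). Hence $y-S(y)$ is nondecreasing. Approximating it in $L^2$, we obtain a nondecreasing Lipschitz function $\varphi$, constant on each side outside a bounded interval, with
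$$\langle\varphi(Y),Y-S(Y)\rangle>\sqrt{2\theta}\,\|\varphi(Y)\|_2.\tag{2}$$
In the rest of this proof, implied constants depend only on $n,n',\theta$ and $\varphi$.

Suppose that $H^2\le\theta/d$ and $\operatorname{Lip}T\le cK'/\sqrt d$, where $c\le1$. Then $F=\varphi(Y_{n'})$ is bounded and $\operatorname{Lip}F=O(c/\sqrt d)$.

*Left side of Lemma 1.* We have $\mathbb E'[FE']=\langle\varphi(Y),Y\rangle$. Under the data distribution, $Y_{n'}$ can be coupled to a copy of $Y$ so that they differ with probability at most $H$. The monotone coupling maximizes an expected product, and $\varphi$ is nondecreasing. Therefore
$$\mathbb E[FX_n]\le\langle\varphi(Y),S(Y)\rangle+O(\sqrt H).$$
By (1), $\mathbb E[F(E-X_n)]\le O(c)$. So the left side is at least
$$\langle\varphi(Y),Y-S(Y)\rangle-O(c+d^{-1/4}).$$

*Right side of Lemma 1.* Independence gives $\mathbb E'[F^2E'^2]=\frac d2\|\varphi(Y)\|_2^2+O(1)$. Put $F_0=\mathbb E[F\mid x_1,\dots,x_n]$. The Gaussian Poincaré inequality gives $\mathbb E(F-F_0)^2=O(1/d)$. Since $\mathbb EE^4\le4d^2$,
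$$\mathbb E[F^2E^2]=\mathbb E[F_0^2E^2]+O(\sqrt d)=\tfrac d2\,\mathbb EF_0^2+O(\sqrt d).$$
Moreover $\mathbb EF_0^2\le\mathbb EF^2\le\|\varphi(Y)\|_2^2+O(H)$. So the right side is at most
$$\sqrt{2\theta}\,\|\varphi(Y)\|_2+O(d^{-1/2}).$$

For small $c$ and large $d$ these two bounds contradict (2). Hence $L_{\theta/d}\ge cK'/\sqrt d$. ∎

## B Lower Bound by Geometric Means

We show that $H\le1/2$ implies $\bar\tau_k\le112A\bar\sigma_k$, where $A=\operatorname{Lip}T$. Applying this to $T^{-1}$ as well gives $L_{1/4}\ge L_{\rm geo}/112$.

Let $x\sim p_\sigma$. Let $U$ be the first $k$ coordinates of $T(x)$, and let $V=\mathbb E[U\mid x_1,\dots,x_k]$. Then $V$ is an $A$-Lipschitz function of $(x_1,\dots,x_k)$. The Poincaré inequality gives $\mathbb E|U-V|^2\le kA^2\sigma_k^2$.

Put $r=\sqrt{8k}\,\sigma_k$. By Markov's inequality, with probability at least $3/4$ we have both $|U-V|\le Ar$ and $\sum_{i\le k}x_i^2/\sigma_i^2\le8k$. This ellipsoid contains the centred ball of radius $r$. By volume comparison, it has an $r$-net of at most $(3\bar\sigma_k/\sigma_k)^k$ points. So with probability at least $3/4$, $U$ lies in a fixed union of that many balls of radius $2Ar$.

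Since $H\le1/2$, the marginal of $p_\tau$ gives this union mass at least $1/4$. Its density is at most $(\sqrt{2\pi}\,\bar\tau_k)^{-k}$, and the unit ball has volume at most $(2\pi e/k)^{k/2}$. Hence
$$\frac14\le\big(6\sqrt{8e}\,A\bar\sigma_k/\bar\tau_k\big)^k .$$
The claim follows from $6\sqrt{8e}<28$. ∎

## C Network Architecture

Throughout, $n\le n'\le2n$. We assume $\sigma_i=1$ for $i>n$, $\tau_i=1$ for $i>n'$, and $\prod\sigma_i=\prod\tau_i$.

### C.1 Two Lemmas

The first lemma decides where each block of digits goes.

**Lemma 2.** *Let $\tilde s_1,\dots,\tilde s_n$ and $\tilde t_1,\dots,\tilde t_{n'}$ be positive numbers with equal sums, and let $\gamma\ge0$. Suppose that for all $y\ge0$,*
$$\sum_i(\tilde t_i-\gamma-y)_+\le\sum_i(\tilde s_i-y)_+,$$
*and likewise with $\tilde s$ and $\tilde t$ exchanged. Then there are $P\le(n+n'-1)nn'$ blocks of integer lengths $\ell_p\ge0$, which can be stacked into $n$ columns and also into $n'$ columns, such that:*

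*(a) the column heights $s_i,t_i$ are within $2$ of $\tilde s_i,\tilde t_i$;*

*(b) the heights $h_p,h'_p$ of the base of block $p$ in the two stackings satisfy $|h_p-h'_p|\le\gamma+4$;*

*(c) if $\tilde s$ and $\tilde t$ are constant, then for $i\le n$ column $i$ has the same top block in both stackings, of length at least $\tilde t_1/n-1$.*

**Proof:** Draw two diagrams, with columns of heights $\tilde s_i$ and $\tilde t_i$. Let $y(\mu)$ and $y'(\mu)$ be the levels above which they have total length $\mu$. The hypothesis gives $|y-y'|\le\gamma$. Both functions are piecewise linear, and their breakpoints divide the range of $\mu$ into at most $n+n'-1$ intervals.

One such interval corresponds to $k$ equal segments in the first diagram and $k'$ equal segments in the second, with the same total length. Cut the former into $k'$ rows and the latter into $k$ rows. All pieces then have the same length. In each diagram, number the pieces $c=0,\dots,kk'-1$ row by row from the top, and match equal numbers.

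Piece $c$ lies in rows $\lfloor c/k\rfloor$ and $\lfloor c/k'\rfloor$. Say $k\le k'$. The difference of these row numbers is nonnegative. Applying this fact to $kk'-1-c$ shows that it is at most $k'-k$. So the difference in height lies between the values of $y-y'$ at the two ends of the interval, and has modulus at most $\gamma$.

Knuth (1995) showed that real numbers listed in two orders can each be rounded up or down so that all partial sums, in both orders, change by less than $1$. Apply this to the lengths, listed column by column from the bottom in each diagram. Every height changes by less than $2$, which gives (a) and (b). In case (c) there is only one interval, and pieces $0,\dots,n-1$ are the required blocks. ∎

The second lemma measures the cost of absorbing volume into the noise. Write $f^*$ for the decreasing rearrangement of $f$ on $(0,\infty)$. Write $V_m$ for the volume of the ball of radius $\sqrt m$ in $\mathbb R^m$.

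**Lemma 3.** *Let $B,B'$ be boxes and $m\ge m'\ge2$. Let $f,f'$ be the square roots of the densities of $\operatorname{Unif}(B)\otimes\mathcal N(0,I_m)$ and $\operatorname{Unif}(B')\otimes\mathcal N(0,I_{m'})$. Then*
$$\|f^*-f'^*\|_2\le\frac1{\sqrt{2m'}}\Big|\log\frac{|B|V_m}{|B'|V_{m'}}\Big|+\frac{3(m-m')}{2m'}.$$

**Proof:** Put $a=m/2$ and $t_0=\log(|B|V_m)$. In the variable $t=\log(\text{volume})$, the density $(f^*)^2$ becomes
$$g_{a,t_0}(t)\propto\exp(t-t_0-az),\qquad z=e^{(t-t_0)/a}.$$
Under this density, $az$ is a gamma variable of shape $a$. The change of variable preserves Hellinger distance.

The score for $t_0$ is $z-1$, with variance $1/a$. The score for $a$ is $1-z+z\log z$ minus its mean. Since $0\le1-z+z\log z\le(z-1)^2$, its variance is at most $(3a^2+6a)/a^4\le9/a^2$ for $a\ge1$.

The speed of $\sqrt g$ in $L^2$ is half the standard deviation of the score. Move $a$ from $m/2$ to $m'/2$, and then move $t_0$. The length of this path is at most the stated bound. ∎

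### C.2 Cells and Their Digits

The construction has three parameters: $\alpha\in(0,1/10]$, $\eta\in(0,1/d]$ and an integer $J$. Put $\delta=\eta/d$ and require $2^J\ge\delta^{-3}$. Below, $C$ denotes varying quantities bounded by $2^{cJ}$, where $c$ depends only on $\alpha$. **They do not depend on the spectra.** Constants in $O(\cdot)$ are absolute.

Set
$$\tilde s_i=\log_2\sigma_i+Jn'/n,\qquad \tilde t_i=\log_2\tau_i+J .$$
For a decreasing sequence, $\sum_i(z_i-y)_+=\max_{k\ge0}\sum_{i\le k}(z_i-y)$. So the definition of $L_{\rm geo}$ gives the hypothesis of Lemma 2 with $\gamma=\log_2L_{\rm geo}+2J$. The resulting blocks satisfy
$$2^{|h_p-h'_p|}\le CL_{\rm geo}.\tag{3}$$

Put $\kappa=\lceil\alpha d\rceil$, $q=d-2P-\kappa$, $m=q-n$ and $m'=q-n'$. We assume $m'\ge d/2$, which holds in all our applications. Write points of $\mathbb R^d$ as
$$(v,r,r',\rho)\in\mathbb R^q\times\mathbb R^P\times\mathbb R^P\times\mathbb R^\kappa.$$
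We call the noise coordinates $r,r',\rho$ *registers*.

For $i\le n$, divide the $i$-th data axis into $2^{s_i}$ intervals of equal Gaussian probability, numbered from the left starting at zero. A *string* $D=(D_p)$, with $0\le D_p<2^{\ell_p}$, selects the box $B_D\subset\mathbb R^n$ with indices
$$I_i(D)=\sum_{p\text{ in column }i}2^{h_p}D_p .$$
The second stacking defines indices $I'(D)$ and a latent box $B'_D\subset\mathbb R^{n'}$ in the same way. Both labellings are bijective. Every box has probability $2^{-\ell}$, where $\ell=\sum\ell_p$.

Call $D$ *good* if the following hold on both the data side and the latent side.

- **(G1)** Its box lies between the quantiles $\delta$ and $1-\delta$ in every coordinate.
- **(G2)** For each base height $h$ in column $i$ with $2^h\ge1/\delta$, we have $I_i(D)\bmod2^h\ge\delta2^h$.

There are $O(d)$ conditions, and each excludes a fraction $O(\delta)$ of the strings. So all but a fraction $O(\eta)$ are good.

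In the region of (G1), the standard normal density is at least $\delta/2$ and its argument has modulus at most $1/\delta$. The $i$-th side of a good data box, divided by $\sigma_i$, therefore lies in $[2^{-s_i},2^{1-s_i}/\delta]$, and similarly for latent boxes. It follows that good boxes have sides in $[1/C,C]$. Since $s_i,t_i\ge J-2$, the Gaussian log-density varies by $O(\eta)$ on each of them.

For good strings $D,\tilde D$ we claim that
$$\|I(D)-I(\tilde D)\|_1\le\sum_p2^{h_p}|D_p-\tilde D_p|\le C\|I(D)-I(\tilde D)\|_1,\tag{4}$$
and likewise with primes. The first inequality is immediate. For the second, consider the truncation $2^h\lfloor I_i/2^h\rfloor$ at a base height $h$. If the truncations of two indices differ, then the indices differ by at least $\delta2^h$. This follows from (G2), or from integrality when $2^h<1/\delta$. So the truncation is $(1+1/\delta)$-Lipschitz on good indices. Each $2^{h_p}D_p$ is one such truncation or a difference of two, which proves (4).

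### C.3 Matching Within a Cell

For good $D$, let $f_D,f'_D$ be the functions of Lemma 3 for $B_D,B'_D$. Both are defined on $\mathbb R^q$. Put $\beta_D=\|f_D^*-f_D'^*\|_2$.

Lay a grid of mesh $\omega$ over $B_D\times\mathbb R^m$, and keep the cubes contained in this set. Let $b$ denote the component in $\mathbb R^m$. List the cubes by increasing $|b|$ at their centres, which we call $o_{D,0},o_{D,1},\dots$. Do the same on the latent side, obtaining centres $o'_{D,j}$.

The boxes have sides at least $1/C$, and $\nabla_b\log f_D=-b/2$. So for a suitable $\omega=1/C$, the step functions given by the values at the centres approximate $f_D$ and $f'_D$ within $\eta$ in $L^2$. Rearrangement is a contraction in $L^2$ (Lieb & Loss, 2001, Theorem 3.5), so
$$\sum_j\omega^q\big(f_D(o_{D,j})-f'_D(o'_{D,j})\big)^2\le(\beta_D+2\eta)^2.\tag{5}$$

Put $R=d/\eta$. Choose $N\le C^d$ so that the first $N$ cubes of every list include all those with $|b|\le R$ at the centre. For $t\ge C$, each list contains at least $(t/C)^{d/2}$ centres with $|b|\le t$. Hence its first $N$ centres have $|b|\le C$.

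For $j<N$, shrink the cubes about their centres by the factor $1-\delta$, and call the results $Q_{D,j}$ and $Q'_{D,j}$. Truncating the lists and shrinking the cubes removes mass $O(\eta)$ from the squared step functions.

Distinct shrunken cubes are at distance at least $\delta\omega$. Combine this with (4), the bounds on the sides and $|b|\le C$. For $(D,j)\ne(\tilde D,\tilde j)$, the distance between any point of $Q_{D,j}$ and any point of $Q_{\tilde D,\tilde j}$ is then within a factor $C$ of
$$1+\sum_p2^{h_p}|D_p-\tilde D_p|.\tag{6}$$
The same holds with primes.

### C.4 The Six Layers

Define the codes $e(D)=(3R\,2^{h_p}D_p)_p$ and $e'(D)=(3R\,2^{h'_p}D_p)_p$. Let $e''(j)$ be $3R$ times the vector of the $\kappa$ digits of $j$ in base $\lceil N^{1/\kappa}\rceil$. This base is at most $C$.

For inputs in $Q_{D,j}\times[-R,R]^{2P+\kappa}$, prescribe the following layers.

| Layer | Reads | Action |
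|---|---|---|
| 1 | $v$ | add $(e(D),e''(j))$ to $(r,\rho)$ |
| 2 | $r,\rho$ | subtract $o_{D,j}$ from $v$ |
| 3 | $r$ | add $e'(D)$ to $r'$ |
| 4 | $r'$ | subtract $e(D)$ from $r$ |
| 5 | $r',\rho$ | add $o'_{D,j}$ to $v$ |
| 6 | $v$ | subtract $(e'(D),e''(j))$ from $(r',\rho)$ |

Their composition translates $Q_{D,j}$ onto $Q'_{D,j}$ and restores the registers.

*Distortion.* Code entries are multiples of $3R$, while the original register values lie in $[-R,R]$. So in each coordinate, two loaded registers differ by at least one third of the difference of their codes. With (6), this shows that the shifts in layers 1, 2, 5 and 6 are well-defined $C$-Lipschitz functions of the coordinates they read. Extend them to the whole space by Kirszbraun's theorem. These four layers then have distortion at most $C$.

In layer 3, the shift of $r'_p$ depends only on $r_p$. For every integer $z$, set it equal to $3R\,2^{h'_p}z$ within distance $R$ of $3R\,2^{h_p}z$, and interpolate linearly. Its slope is at most $3\cdot2^{h'_p-h_p}$. Define layer 4 in the same way, with slope at most $3\cdot2^{h_p-h'_p}$. The two layers act separately on each pair $(r_p,r'_p)$, and the product of their slopes is at most $9$. Their composition and its inverse are therefore $O(\max_p2^{|h_p-h'_p|})$-Lipschitz.

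By (3), the whole network $T$ has distortion at most $CL_{\rm geo}$.

*Error.* Let $\chi$ be the square root of the density of the registers, restricted to $[-R,R]^{2P+\kappa}$. Put
$$g=2^{-\ell/2}\sum_{D\text{ good}}\ \sum_{j<N}f_D(o_{D,j})\,\mathbf 1_{Q_{D,j}}\otimes\chi,$$
and define $g'$ similarly. By Appendices C.2 and C.3, both $\|\sqrt{p_\sigma}-g\|_2$ and $\|\sqrt{p_\tau}-g'\|_2$ are $O(\sqrt\eta)$. Inequality (5) bounds $\|g-g'\circ T\|_2$. For a uniformly random string $D$ we obtain
$$H\le\big(\mathbb E[\mathbf 1_{\rm good}\,\beta_D^2]\big)^{1/2}+O(\sqrt\eta).\tag{7}$$

Given $D$, draw a point from each of the two Gaussians, conditioned on $B_D$ and $B'_D$. Dividing by the standard deviations gives standard Gaussian vectors $\xi\in\mathbb R^n$ and $\xi'\in\mathbb R^{n'}$. Put $X=(|\xi|^2-n)/2$ and $X'=(|\xi'|^2-n')/2$. For good $D$,
$$|B_D|=2^{-\ell}(2\pi)^{n/2}\Big(\prod_i\sigma_i\Big)e^{|\xi|^2/2+O(\eta)},$$
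and similarly for $B'_D$. Stirling's formula gives $V_m=(2\pi e)^{m/2}(\pi m)^{-1/2}e^{O(1/m)}$. Since $n+m=n'+m'$ and the spectra have equal products,
$$\log\frac{|B_D|V_m}{|B'_D|V_{m'}}=X-X'+O\Big(\frac{n'-n}d+\eta\Big).\tag{8}$$
Together with Lemma 3 and (7), this yields
$$H\le\frac{\|X-X'\|_2}{\sqrt{2m'}}+O\Big(\frac{n'-n}d+\sqrt\eta\Big).\tag{9}$$

**Proof of the upper bound in Theorem 2(ii):** Take $n'=n$ and $\alpha=1/10$. Then $2P+n+1\le4n^3\le d/5$, so $m'\ge0.7d$. Also $\|X-X'\|_2\le\sqrt{2n}$. If $\eta$ is a small absolute constant times $1/d$, then (9) gives $H^2\le2n/d$. The least admissible $J$ has $2^J=O(d^6)$, so $C\le d^c$. ∎

### C.5 The Upper Bound above the Threshold

Take the spectra of Section 4.2 and let $\theta>W^2/2$. Choose $\alpha$ and $W_1>W$ with $W_1^2/(2(1-\alpha))<\theta$. We relabel the latent boxes so that $\|X-X'\|_2\le W_1$.

Fix an integer $M$ and take $J\ge n(M+1)$. Let $c(D)$ consist of the $M$ leading binary digits of each of the $n'$ indices $I'_i(D)$. It is uniformly distributed and specifies a coarse quantile cell in $\mathbb R^{n'}$. By Lemma 2(c), its first $n$ components specify the coarse cell containing $\xi$.

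Let $x(c)$ and $x'(c)$ be the Gaussian averages of $(|\xi|^2-n)/2$ and $(|\xi'|^2-n')/2$ over these coarse cells. Their approximation errors tend to zero in $L^2$ as $M\to\infty$. Choose $M$, depending only on $n,n',W_1$, so that both errors are at most $(W_1-W)/4$. Let $\Pi$ be a permutation of the coarse cells which pairs the values $x(c)$ and $x'(\Pi c)$ in increasing order. This is an optimal coupling of their laws.

In $I'(D)$, replace the leading digits $c(D)$ by $\Pi c(D)$, and redefine $B'_D$ accordingly. The labelling remains bijective. By the triangle inequality, it has $\|X-X'\|_2\le W_1$.

It remains to preserve (4). Impose (G1) on the new boxes. Keep (G2) for the old indices, and impose it also at the heights $t_i-M$. The bad fraction is still $O(\eta)$. If two good strings have the same $c$, the relabelling leaves their index difference unchanged. Otherwise, both before and after relabelling, the $\ell^1$ norm of that difference lies between $\delta2^{\min t_i-M}$ and $n'2^{\max t_i}$. The $t_i$ differ by at most $4$, so the norm changes by at most a factor $C$. Thus (4) holds up to factors $C$, which is all that Appendices C.3 and C.4 require.

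Take $\eta=d^{-2}$. As $d\to\infty$ we have $m'/d\to1-\alpha$, so (9) gives $H^2\le\theta/d$ for large $d$, uniformly in $K$. The distortion is at most $CK^{1-n/n'}$. ∎

### C.6 Proof of Theorem 4

Use the network of Appendix C.4 for the spectra of Section 4.2, without relabelling. Choose $\alpha$ with $(n'-n)/(4(1-\alpha))<\theta$. Let $\lambda_u$ be the density of $\nu_u$ relative to the standard Gaussian. We fix $d$ and let $\eta\to0$.

By Lemma 2(c) and (G1), on good cells
$$|\xi_i-\xi'_i|\le2^{2-J/n}/\delta\qquad(i\le n).$$
By uniform continuity on the region of (G1), we can choose $J$, independently of $K$, so that on every good cell:

- $|\xi_i-\xi'_i|\le\eta$ for $i\le n$;
- $X'-X=Z+O(\eta)$, where $Z=\frac12\sum_{i>n}(\xi_i'^2-1)$;
- for every $u$, both $\lambda_u(\xi)$ and $\lambda_u(\xi'_1,\dots,\xi'_n)$ are within a factor $e^\eta$ of a constant $\lambda_{u,D}$.

Multiply the terms of $g$ and $g'$ belonging to $D$ by $\sqrt{\lambda_{u,D}}$. The resulting functions approximate the square roots of the class densities with relative $L^2$ error $O(\sqrt\eta)$ on each good cell. In standardized coordinates, the discarded region has standard Gaussian measure $O(\eta)$. Since $\lambda_u$ is integrable, its probability in class $u$ is $o(1)$, uniformly in $K$. This proves the recovery claim for small $\eta$.

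The argument for (7) now bounds the error in class $u$ by
$$H_u\le\big(\mathbb E[\mathbf 1_{\rm good}\,\lambda_{u,D}\beta_D^2]\big)^{1/2}+o(1).$$
The variable $Z$ is independent of $\xi'_1,\dots,\xi'_n$, and $\mathbb EZ^2=(n'-n)/2$. So Lemma 3 and (8) give
$$H_u\le\sqrt{\frac{n'-n}{4m'}}+O(n/d)+o(1).$$
The first two terms do not depend on the classes, and their sum is less than $\sqrt{\theta/d}$ for $d\ge d_0(n,n',\theta)$. Finally, choose $\eta$ small enough for the finitely many classes. ∎

### C.7 Remark Regarding Volume Preservation

Without volume preservation, and under the assumptions on $\sigma,\tau,d$ in Theorem 2(ii), every squared error $\varepsilon>0$ is attainable with distortion $C(d,\varepsilon)L_{\rm geo}$.

To see this, let $v$ consist of the first $n$ coordinates and omit the index $j$. In place of the cubes, use the good boxes shrunk about their centres by the factor $1-\delta$. Between layers 4 and 5, multiply each $v_i$ by the ratio of the $i$-th sides of $B'_D$ and $B_D$ when $|v_i|\le C$, and continue with slope one outside this interval. Extend the ratio to a $C$-Lipschitz function of $r'$ with values in $[1/C,C]$. This triangular map has distortion at most $C$.

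The new network maps each shrunken box affinely onto its partner and restores the registers. Its Hellinger error is therefore $O(\sqrt\eta)$, and $\eta$ is arbitrary. The rigidity in Theorem 2(i) is thus a consequence of incompressibility.
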